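\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage{hyperref}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Prop}[Lem]{Proposition}
\theoremstyle{definition}
\newtheorem{Def}[Lem]{Definition}
\newtheorem{Not}[Lem]{Notation}
\newtheorem{Prob}[Lem]{Problem}
\newtheorem{Rem}[Lem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\KK}{\mathbb{K}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\trdeg}{trdeg}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{The Identifiability Thresholds of Phase Retrieval,\\
by Elementary Field Theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the identifiability theorems of Kir\'aly and Ehler for
phase retrieval from generic linear maps, or generic orthogonal projections, of
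arbitrary ranks. The thresholds are $n+1$ and $2n$ measurements for generic
signals in $\RR^n$ and $\CC^n$, and $2n-1$ and $4n-4$ for all signals.
Sufficiency follows in every case from one inequality between transcendence
degrees. Necessity for generic signals follows from the fact that a real
polynomial of odd degree has a real root, and necessity for all signals from a
triangular Jacobian. Neither the dimension theory of varieties nor the
topological degree is used, and the rank-one case is not presupposed.
\end{abstract}

\section{Introduction}

Detectors in crystallography and optics record the intensity of a wave and lose
its phase. In finite dimensions, this leads to the problem of recovering a vector
$z$ in $\RR^n$ or $\CC^n$, up to a scalar of modulus one, from $k$ numbers
$\|P_iz\|^2$. Before any algorithm is applied, one has to know that these numbers
determine $z$. Balan, Casazza and Edidin~\cite{BCE} studied this for $P_i$ of rank
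one, and Cahill, Casazza, Peterson and Woodland~\cite{CCPW} for orthogonal
projections of higher rank. There are three basic questions:
\begin{description}
\item[(1)] How many generic measurements determine a generic signal?
\item[(2)] How many generic measurements determine every signal?
\item[(3)] Do the answers change with the ranks of the $P_i$, or when the $P_i$
are required to be orthogonal projections?
\end{description}
The main theorems of Kir\'aly and Ehler~\cite{KE} give the answers $n+1$ and
$2n-1$ over $\RR$, and $2n$ and at most $4n-4$ over $\CC$, with ``no'' to
question~(3). Their argument starts from rank-one results in the literature and
transfers them by means of openness theorems for morphisms of complex varieties.

Other proofs exist for the individual bounds. Sufficiency in~(2) was proved by
Conca, Edidin, Hering and Vinzant~\cite{CEHV} for complex rank one, by
Edidin~\cite{Ed} for real projections, and by Wang and Xu~\cite{WX} for prescribed
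ranks over both fields. Sufficiency in~(1) was proved by Huang, Rong, Wang and
Xu~\cite{HRWX}. These proofs bound the dimension of a complex variety and then
pass to its real points. General forms of the dimension count are due to Dym and
Gortler~\cite{DG}, for semialgebraic sets, and to Gesmundo, Grosdos and
Uschmajew~\cite{GGU}. That $2n-1$ complex measurements never suffice in~(1) was
asserted by Flammia, Silberfarb and Caves~\cite{FSC}. It was proved for generic
rank-one measurements in~\cite{HRWX}, and for all of them by Xu~\cite{Xu26}, who
notes that his proof extends to positive semidefinite measurements. He uses the
constant rank theorem and the mod~$2$ degree of a map on projective space.
Finally, Li~\cite{Li} found an open set of $4n-5$ complex rank-one measurements
which do not determine every signal.

The point of this paper is that the geometry can be left out. We fix one tuple of
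measurements and one signal, and look at the subfields of $\RR$ that their
coordinates generate. All the upper bounds then come from
Lemma~\ref{Lem:count}, with no variety to construct, no irreducibility to check
and no descent from $\CC$ to $\RR$. For the lower bound in~(1), we show that a
generic signal can be identifiable only if it has odd degree over the field
generated by its intensities. With too few measurements, this would let us change
the sign of a single intensity, which positivity forbids. Each argument treats
both fields, all ranks and both kinds of measurement at once.

\subsection*{A short note on the origin of the ideas}
Lemma~\ref{Lem:count} is the dimension count of~\cite{BCE,CEHV,WX,DG}, carried out
at a single point. The passage to Hermitian matrices of rank two is
from~\cite{BCMN}. Working with algebraically independent coordinates is customary
in rigidity theory~\cite{Co}, where Gortler and Thurston~\cite{GT} also use the
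parity of an algebraic degree to study uniqueness of real solutions. That
orderings extend along field extensions of odd degree goes back to Artin and
Schreier; see~\cite[Chapter~XI]{Lang}. The conclusion of
Proposition~\ref{Prop:odd} is essentially Xu's~\cite{Xu26}, and his proof also
rests on parity; the proof by a change of sign appears to be new.
Proposition~\ref{Prop:open} follows the same plan as Li~\cite{Li}, namely to
perturb an explicit ambiguity, with a base point chosen to allow all ranks,
projections and both fields.

\section{The Field Theory of Phase Retrieval}

\subsection{Formulation of the Problem}

We first put the two kinds of measurement into one form. Throughout, $\KK$ is
$\RR$ or $\CC$, $\iota$ is the imaginary unit, and $n\ge2$.

\begin{Prob}\label{Prob:pr}
Fix $r_1,\dots,r_k\ge1$ and let $P=(P_1,\dots,P_k)$ with
$P_i\in\KK^{r_i\times n}$. Recover $z\in\KK^n$ from the intensities
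\[
b_i(z)=z^*A_iz=\Tr(A_i\,zz^*),\qquad A_i=A(P_i),\quad 1\le i\le k,
\]
in one of the following two models.
\begin{description}
\item[(L)] Linear maps: $A(X)=X^*X$, so that $b_i(z)=\|P_iz\|^2$.
\item[(O)] Orthogonal projections: $r_i\le n-1$, the rows of $P_i$ are linearly
independent, and $A(X)=X^*(XX^*)^{-1}X$. Thus $A_i$ is the orthogonal projection
onto the range of $P_i^*$, and $b_i(z)=\|A_iz\|^2$.
\end{description}
\end{Prob}

Over $\CC$, the projections in (O) are called unitary in~\cite{KE}. Our two
restrictions remove degenerate cases: a projection of rank $n$ is the identity,
and for $n=1$ any nonzero measurement determines the signal.

\begin{Not}
The \emph{coordinates} of a vector, matrix or tuple $X$ over $\KK$ are its entries
if $\KK=\RR$, and the real and imaginary parts of its entries if $\KK=\CC$. For a
field $F\subseteq\RR$, we write $F(X)\subseteq\RR$ for the field they generate
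over $F$. We call $X$ \emph{free over $F$} if its coordinates are algebraically
independent over $F$. We also put
\[
(m,M)=\begin{cases}(n,\;2n-2)&\text{if }\KK=\RR,\\
(2n-1,\;4n-5)&\text{if }\KK=\CC.\end{cases}
\]
The thresholds to be established are $m+1$ and $M+1$.
\end{Not}

\subsection{Identifiability and Free Points}

\begin{Def}
A signal $z$ is \emph{identifiable} if every $w\in\KK^n$ with the same intensities
satisfies $ww^*=zz^*$, that is, $w=cz$ with $|c|=1$. A property holds for
\emph{generic} $X$ if it holds outside a set of Lebesgue measure zero.
\end{Def}

Genericity is also understood up to null sets in the final theorems of~\cite{KE}.
Appendix~\ref{app:generic} recalls why, for our statements, this agrees with
Zariski genericity. The textbook facts on fields that we use are listed in
Appendix~\ref{app:fields}.

\begin{Lem}\label{Lem:free}
If $F\subseteq\RR$ is a countable field, then a generic $X\in\RR^N$ is free over
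$F$.
\end{Lem}
\begin{proof}
There are countably many nonzero polynomials over $F$, and the zero set of each
has measure zero.
\end{proof}

\subsection{Upper Bounds from Transcendence Degree}

An ambiguity gives a nonzero Hermitian matrix $H=zz^*-ww^*$ orthogonal to all
$A_i$. We show that such a matrix must involve at least $k$ independent numbers.

\begin{Lem}\label{Lem:count}
Let $F\subseteq L\subseteq\RR$ be fields, and let $P$ be free over $F$. Let
$H\in\KK^{n\times n}$ be nonzero and Hermitian, with coordinates in $L$. If
$\Tr(A_iH)=0$ for all $i$, then $k\le\trdeg_FL$.
\end{Lem}
\begin{proof}
The function $X\mapsto\Tr(A(X)H)$ on $r_i\times n$ matrices is not identically
zero. In model (L), let the only nonzero row of $X$ be $a^*$, where $a^*Ha\ne0$.
In model (O), project onto spans of eigenvectors of $H$. If the function vanished,
any $r_i$ of the $n$ eigenvalues would have sum zero. Since $0<r_i<n$, the
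eigenvalues would all be equal, and hence zero.

This function, multiplied by $\det(XX^*)$ in model (O), is therefore a nonzero
polynomial over $L$ in the coordinates of $X$. It vanishes at $P_i$. So in each
$P_i$, some coordinate is algebraic over the field generated by $L$ and the other
coordinates of $P_i$. If $P$ has $N$ coordinates in total, we get
\[
N=\trdeg_FF(P)\le\trdeg_FL+\trdeg_LL(P)\le\trdeg_FL+N-k.\qedhere
\]
\end{proof}

\begin{Prop}\label{Prop:upper}
Let $P$ be free over $\QQ$.
\begin{description}
\item[(i)] If $k>m$, then every signal that is free over $\QQ(P)$ is identifiable.
\item[(ii)] If $k>M$, then every signal is identifiable.
\end{description}
\end{Prop}
\begin{proof}
Suppose that $z$ and $w$ have the same intensities and that $H=zz^*-ww^*\ne0$.
Then $\Tr(A_iH)=0$ for all $i$.

(i) If $z$ is free over $\QQ(P)$, then $P$ is free over $F=\QQ(z)$. Multiplying
$w$ by a phase, we may assume that $w_1$ is real. Then $L=F(w)$ is generated over
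$F$ by $m$ numbers, and Lemma~\ref{Lem:count} gives $k\le m$.

(ii) The rank of $H$ is one or two. By the spectral theorem, a nonzero real
multiple of $H$ equals
\[
xx^*+\mu\,yy^*,\qquad x,y\in\KK^n\setminus\{0\},\quad x^*y=0,\quad\mu\in\RR.
\]
Adjusting the multiple and $\mu$, we may rescale $x$ and $y$ at will. Arrange that
$x_p=1$ for some $p$. The equation $x^*y=0$ then expresses $y_p$ through $x$ and
the other entries of $y$. These other entries are not all zero, so we can arrange
that $y_q=1$ for some $q\ne p$. Now $L=\QQ(x,y,\mu)$ is generated by $\mu$ and the
coordinates of $(n-1)+(n-2)$ elements of $\KK$. These are
$1+(2n-3)\dim_\RR\KK=M$ numbers, and Lemma~\ref{Lem:count} with $F=\QQ$ gives
$k\le M$.
\end{proof}

\subsection{A Lower Bound from Extensions of Odd Degree}

An \emph{embedding} will always mean a field homomorphism into $\RR$. Uniqueness
of a signal will translate into uniqueness of an embedding, which has the
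following consequence.

\begin{Lem}\label{Lem:odd}
Let $K\subseteq L\subseteq\RR$ be countable fields, with $L$ finitely generated
over $K$. Suppose that the inclusion is the only embedding of $L$ that fixes $K$
pointwise. Then $[L:K]$ is finite and odd, and every embedding of $K$ extends to
$L$.
\end{Lem}
\begin{proof}
Write $L=K(t,\theta)$, where $t\in\RR^s$ is a transcendence basis and $\theta$ has
minimal polynomial $f(t,T)\in K(t)[T]$. The root $\theta$ is simple, so $f(t,T)$
changes sign there. By continuity, $f(t',T)$ has a real root $\theta'$ for all
$t'$ near $t$. If $s>0$, Lemma~\ref{Lem:free} lets us choose such a $t'\ne t$ free
over $K$, and $(t,\theta)\mapsto(t',\theta')$ is a second embedding fixing $K$.

Hence $L=K(\theta)$. Each real root of $f$ gives an embedding fixing $K$, so
$\theta$ is the only real root. The other roots come in conjugate pairs, so
$\deg f$ is odd. For any embedding $\tau$ of $K$, the polynomial $\tau(f)$ has odd
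degree and thus a real root. Sending $\theta$ to that root extends $\tau$.
\end{proof}

The lower bound needs no genericity of the measurements.

\begin{Prop}\label{Prop:odd}
Let $A_1,\dots,A_k\in\KK^{n\times n}$ be any positive semidefinite Hermitian
matrices, with $k\le m$. Then no signal that is free over $F=\QQ(A_1,\dots,A_k)$
is identifiable.
\end{Prop}
\begin{proof}
Suppose that $z$ is free over $F$ and identifiable. Put $Z=zz^*$ and
$b_i=\Tr(A_iZ)\ge0$, and consider the fields
\[
K=F(b_1,\dots,b_k)\subseteq L=F(Z).
\]
Let $\sigma$ be an embedding of $L$ fixing $F$. Applied to real and imaginary
parts, it gives a field homomorphism $L(\iota)\to\CC$ that commutes with
conjugation. So $\sigma(Z)$ is again Hermitian of rank one. Thus there are
$w\in\KK^n$ and a sign $\varepsilon=\pm1$ such that
\begin{equation}\label{eq:sign}
\sigma(Z)=\varepsilon\,ww^*,\qquad\text{and hence}\qquad
\sigma(b_i)=\varepsilon\,w^*A_iw\quad\text{for all }i.
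\end{equation}

Suppose that $\sigma$ fixes $K$. Some $b_i$ is positive, since $z$ can be told
apart from $0$. So $\varepsilon=1$, and $w$ has the same intensities as $z$. By
identifiability $\sigma(Z)=Z$, which means that $\sigma$ is the inclusion.
Lemma~\ref{Lem:odd} now shows that $L$ is algebraic over $K$, and that every
embedding of $K$ extends to $L$.

Next, $(\re z_1)^2=Z_{11}-(\im z_1)^2$ and $z_j=Z_{j1}/\overline{z_1}$, so all
coordinates of $z$ are algebraic over $L(\im z_1)$. As $z$ is free, it follows
that $\trdeg_FK=\trdeg_FL\ge m$. But $K$ has $k\le m$ generators over $F$. Hence
$k=m\ge2$, and the $b_i$ are algebraically independent over $F$. In particular
they are all positive, and
\[
(b_1,b_2,\dots,b_k)\longmapsto(-b_1,b_2,\dots,b_k)
\]
defines an embedding of $K$ fixing $F$. An extension $\sigma$ of it to $L$
satisfies $\sigma(b_1)<0<\sigma(b_2)$. This contradicts~\eqref{eq:sign}, because
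$w^*A_iw\ge0$ for all $i$.
\end{proof}

\subsection{A Lower Bound from a Stable Ambiguity}

For the remaining bound, we exhibit an ambiguity that survives every small change
of the measurements.

\begin{Prop}\label{Prop:open}
If $k\le M$, there is a nonempty open set of tuples $P$ for which some signal is
not identifiable.
\end{Prop}
\begin{proof}
Deleting measurements preserves ambiguities and maps open sets to open sets, so we
may assume $k=M$. Since $b_i(u+v)-b_i(u-v)=4\re(u^*A_iv)$, it is enough to solve
\begin{equation}\label{eq:bilinear}
\re\bigl(u^*A(P_i)\,v\bigr)=0,\qquad 1\le i\le M,
\end{equation}
with $u,v$ linearly independent. We look for solutions of the form
\[
u=(1,\;\beta,\;u_3,\dots,u_n)^\top,\qquad
v=(\alpha,\;1+\iota\gamma,\;v_3,\dots,v_n)^\top,
\]
where $\alpha,\beta,\gamma\in\RR$ and $u_q,v_q\in\KK$, and $\gamma$ is omitted if
$\KK=\RR$. The unknowns form a vector $t\in\RR^M$, and $u,v$ are linearly
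independent for small $t$.

For $a\in\KK^n$, put $g_a(t)=\re(u^*aa^*v)$. Let $q$ run through $3,\dots,n$, and
let $\omega=1$ if $\KK=\RR$ and $\omega\in\{1,\iota\}$ if $\KK=\CC$. Up to terms
of order $\|t\|^2$, we have $g_{e_q}=0$ and
\[
\begin{array}{c|ccccc}
a&e_1&e_2&e_1+\omega e_q&e_2+\omega e_q&e_1+\iota e_2\\[2pt]\hline
\rule{0pt}{12pt}g_a&\alpha&\beta&\alpha+\re(\bar\omega v_q)&
\beta+\re(\bar\omega u_q)&\alpha+\beta+\gamma
\end{array}
\]
where the last column is omitted if $\KK=\RR$. The table lists $M$ vectors
$a_1,\dots,a_M$, and each brings in exactly one new unknown.

Let $J_1=J_2=\{1,2\}$, and for $i\ge3$ let $J_i$ be the two-element support of
$a_i$. Let $P_i^0$ have first row $a_i^*/\|a_i\|$. In model (L), its other rows
are zero. In model (O), they are distinct vectors $e_l^*$ with $l\notin J_i$,
which is possible since $r_i-1\le n-2$. In both models $A(P_i^0)=(P_i^0)^*P_i^0$.
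So at $P=P^0$, the left side of the $i$-th equation~\eqref{eq:bilinear} is
$g_{a_i}/\|a_i\|^2$ plus some terms $g_{e_l}$ with $l\notin J_i$. To first order,
these extra terms vanish for $i\le2$, and involve only $\alpha$ and $\beta$ for
$i\ge3$.

Thus $t=0$ solves~\eqref{eq:bilinear} at $P^0$, and the Jacobian with respect to
$t$ is triangular with diagonal $1,1,\frac12,\dots,\frac12$. By the implicit
function theorem, \eqref{eq:bilinear} has a small solution $t$ for every $P$ near
$P^0$.
\end{proof}

\subsection{Identifiability of Real and Complex Signals}

We can now state the theorems of~\cite{KE}. Both hold for all $n\ge2$, in either
model of Problem~\ref{Prob:pr}, and for every choice of the $r_i$ allowed there.

\begin{Thm}\label{Thm:real}
Let $\KK=\RR$.
\begin{description}
\item[(a)] If $k\ge n+1$, then for generic $P$ a generic signal is identifiable.
If $k\le n$, then for every $P$ a generic signal is not identifiable.
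\item[(b)] If $k\ge2n-1$, then for generic $P$ all signals are identifiable. If
$k\le2n-2$, this fails on a nonempty open set of $P$.
\end{description}
\end{Thm}

\begin{Thm}\label{Thm:complex}
Let $\KK=\CC$.
\begin{description}
\item[(a)] If $k\ge2n$, then for generic $P$ a generic signal is identifiable. If
$k\le2n-1$, then for every $P$ a generic signal is not identifiable.
\item[(b)] If $k\ge4n-4$, then for generic $P$ all signals are identifiable. If
$k\le4n-5$, this fails on a nonempty open set of $P$.
\end{description}
\end{Thm}

\begin{proof}[Proof of Theorems~\ref{Thm:real} and~\ref{Thm:complex}]
By Lemma~\ref{Lem:free}, a generic $P$ is free over $\QQ$, and for every $P$ a
generic signal is free over $\QQ(P)\supseteq\QQ(A_1,\dots,A_k)$. So (a) follows
from Propositions~\ref{Prop:upper}(i) and~\ref{Prop:odd}, and (b) from
Propositions~\ref{Prop:upper}(ii) and~\ref{Prop:open}.
\end{proof}

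Questions (1)--(3) are thereby answered. The second sentence of
Theorem~\ref{Thm:complex}(b) goes beyond~\cite{KE}; for rank one it is
\cite[Theorem~1.2]{Li}.

\begin{Rem}
In (b), failure on an open set cannot be improved to generic failure, so the
``only if'' of~\cite{KE} has to be read in the sense proved here. Indeed,
Xu~\cite{Xu15} gives six orthogonal projections that identify all signals in
$\RR^4$, and identifying all signals is an open condition on the
measurements~\cite[Theorem~2.3]{WX}.
\end{Rem}

\appendix
\section{Background}

\subsection{Field Theory Fundamentals}\label{app:fields}

We have used the following facts about subfields of $\RR$;
see~\cite[Chapters~V and~VIII]{Lang}.
\begin{description}
\item[(i)] Every generating set of an extension contains a transcendence basis,
and transcendence degree is additive in towers. In particular, a pair $(X,Y)$ is
free over $F$ if and only if $X$ is free over $F$ and $Y$ is free over $F(X)$.
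\item[(ii)] A finite extension is generated by one element, and the minimal
polynomial of that element has simple roots.
\item[(iii)] If $t,t'\in\RR^s$ are both free over $K$, then $t\mapsto t'$ defines
an embedding of $K(t)$ fixing $K$. If $\theta$ has minimal polynomial $f$ over
$K$, then the extensions to $K(\theta)$ of an embedding $\tau$ of $K$ correspond
bijectively to the real roots of $\tau(f)$.
\end{description}

\subsection{Lebesgue versus Zariski Genericity}\label{app:generic}

This subsection only translates the theorems into other conventions. By the
Tarski--Seidenberg theorem, projections of semialgebraic sets are
semialgebraic~\cite[Section~2.2]{BCR}. So the pairs $(P,z)$ with $z$ not
identifiable form a semialgebraic set, and the same holds for its complement, its
slices and its projection to the space of tuples $P$. A semialgebraic set is a
finite union of nonempty pieces, each given by polynomial equations and strict
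inequalities. If the set has measure zero, no piece is open, so each piece
satisfies a nontrivial equation. The product of these equations vanishes on the
whole set. Hence the exceptional sets in Theorems~\ref{Thm:real}
and~\ref{Thm:complex} lie in proper real algebraic subsets.

In model (O), one may prefer to take genericity on the Grassmannian of
$r$-dimensional subspaces. Almost every $r\times n$ matrix is uniquely of the form
$G\,(I\;\;Y)$ with $G$ invertible. Its projection depends only on $Y$, and $Y$ is
the standard coordinate on a Zariski open dense chart of the Grassmannian. By
Fubini's theorem the exceptional sets have measure zero in these charts, and the
preceding paragraph applies there as well.

\end{document}
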